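\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\K{\mathcal{K}}
\newcommand\C{\mathcal{C}}
\newcommand\PN{\mathcal{P}_N}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The existence of an optimal periodic resource allocation is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation model of Bernard, Lu and Salomon, in which $N$ activities follow stable scalar linear dynamics and exchange their $N$ resources at regular times. We allow the permutation to vary in time and ask whether a periodic control maximizes the long-run average benefit. We prove that no algorithm answers this question from rational data, even for one fixed $N$ and one fixed list of contraction factors. More precisely, it is impossible to distinguish the systems for which a given constant permutation is optimal from those for which no periodic control is optimal. The proof rests on an exact simulation, by permutations alone, of sufficiently contracting positive diagonal systems with a binary switch. The simulation also yields a rational system with $39$ resources and no optimal periodic control, and shows that finding the best constant permutation is NP-hard. Finally, we give a sequence of finite tests which characterizes the optimality of a constant permutation for all weighting vectors outside a closed set of measure zero.
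\end{abstract}

\paragraph{Keywords:} Resource Allocation, Periodic Control, Switched Systems, Permutation, Undecidability, Finiteness Property.

\section{Introduction}

In the model of Bernard, Lu and Salomon~\cite{BLS}, each of $N$ activities relaxes during a time $T$ towards a level determined by the resource it holds. The resources are then permuted. The guiding example is a raceway pond, where a paddle wheel redistributes the access to light among layers of microalgae after each lap. The model is formulated in~\cite{BLS} for an arbitrary sequence of allocations, but it is analysed under the assumption that the same permutation is applied after every lap. The state then becomes periodic, and the optimization runs over $N!$ candidates.

Whether such a restriction loses anything is a basic question of optimal periodic control~\cite{Col}. We study it in the following form:
\textit{given the dynamics and the benefit, is some constant permutation, or at least some periodic sequence of permutations, optimal among all sequences?}

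The model looks favourable. The activities do not interact, their dynamics are scalar and contracting, and the benefit is linear. Nevertheless, our main result (Theorem~\ref{th:main}) is that both questions are undecidable. For one fixed $N$ and fixed contraction factors, we associate rational data with each instance of the halting problem. If the computation does not halt, a constant permutation known in advance is optimal. If it halts, no periodic control is optimal.

Three other results accompany this one. There is a rational system with $N=39$ and no optimal periodic control (Theorem~\ref{th:aper}). The optimization problem of~\cite{BLS} itself is NP-hard (Corollary~\ref{cor:np}). On the positive side, for weighting vectors outside a closed null set, an optimal constant permutation always has a finite certificate of optimality (Theorem~\ref{th:crit}). The negative results concern the general model of~\cite[Section 2]{BLS}. We do not claim them for the particular coefficients of the algal application.

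Undecidability is known for the boundedness of products of general matrices~\cite{BT} and for unobservable Markov decision processes~\cite{MHC}. The closest result known to us is that of Chatterjee, Lurie, Saona and Ziliotto~\cite{CLSZ}: the average value of an ergodic unobservable process can be approximated, but it cannot be compared exactly with a threshold. For linear time-invariant systems, reachability is undecidable when the control set is a finite union of affine subspaces~\cite{FOPSW}. These reductions write a computation into the list of transition matrices or into the control set. Here there is a single diagonal matrix and all $N!$ permutations are allowed, so the rules of the computation must be enforced by the benefit.

Aperiodic optima are known for one-dimensional lattice gases~\cite{Hub,BB,EKM}. They also appear in the counterexamples of Bousch and Mairesse~\cite{BM} to the finiteness conjecture for matrix products. These constructions involve a suitably chosen real parameter, and the case of rational matrices was raised as a separate question in~\cite{JB}. Theorem~\ref{th:aper} answers the analogous question for the allocation model; it makes no claim about the joint spectral radius. A different source of aperiodicity was recently found in solvency games~\cite{GLMOW}.

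We borrow four ideas. The first is the use of storage functions to compare a trajectory with a steady state, as in economic control~\cite{AAR}. The second is the optimality of evenly spread configurations for convex repulsive interactions~\cite{Hub}. The third is the functional equation of the Hecke--Mahler series of a quadratic irrational~\cite{Mah}. The fourth is the expression of products through least common multiples, in the spirit of~\cite{Rob}.

Section~\ref{sec:model} describes the control problem and proves the simulation theorem. Section~\ref{sec:appl} applies it to periodic controls and ends with the optimality criterion. Section~\ref{sec:concl} lists some open questions.

\textbf{Notation.} We write $\PN$ for the set of $N\times N$ permutation matrices, $\langle\cdot,\cdot\rangle$ for the scalar product, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms, and $t_+:=\max(t,0)$. Periodic sequences are indexed by $\Z$, and $\sum_{k\bmod p}$ is a sum over one period. Periods need not be minimal. Algorithms take rational inputs.

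\section{Description of the control problem and simulation}\label{sec:model}

\subsection{Time-dependent controls}

A \emph{system} is a triple $(u,v,D)$, where $u,v\in\R^N$ and $D=\mathrm{diag}(d_1,\dots,d_N)$ with $0<d_n<1$. Put $d_{\max}:=\max_n d_n$. A \emph{control} is a sequence $\omega=(P_k)_{k\ge0}$ in $\PN$. Its state and its average benefit are
\begin{equation}\label{eq:model}
x_{k+1}=P_k(Dx_k+v),\qquad J(\omega):=\limsup_{n\to\infty}\frac1n\sum_{k<n}\langle u,x_k\rangle .
\end{equation}
By contraction, $J(\omega)$ does not depend on $x_0$. A periodic control has a unique periodic state, which we always use to evaluate it. A constant control $P$ gives
\[
J(P)=\langle u,(I-PD)^{-1}Pv\rangle,
\]
the objective of~\cite{BLS}. Every system with positive $u,v$ comes from the continuous-time model of that paper. It suffices to give the resource $n$ the dynamics $\dot x=-a_nx+a_nv_n/(1-d_n)$ and the weight $a_nu_n/(1-d_n)$, where $a_n:=-T^{-1}\ln d_n$.

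Let $J^*:=\sup_\omega J(\omega)$, and let $J_p$ be the maximum over $p$-periodic controls. A control is \emph{optimal} if $J(\omega)=J^*$.

\begin{lemma}\label{lem:basic}
An optimal control exists. Moreover $J_p\le J^*\le J_p+C_0/p$, where $C_0:=2\|u\|_1\|v\|_\infty/(1-d_{\max})^2$.
\end{lemma}

\begin{proof}
The ball $\|x\|_\infty\le\|v\|_\infty/(1-d_{\max})$ is invariant and contains the periodic states. Two trajectories in this ball, driven by the same permutations, collect total benefits which differ by at most $C_0$. Hence any $p$ consecutive laps yield at most $pJ_p+C_0$, which gives the upper bound on $J^*$. Now concatenate one period of a best $p$-periodic control for $p=1,2,\dots$. The $p$-th piece yields at least $pJ^*-2C_0$, so this control is optimal.
\end{proof}

Thus $J^*$ can be approximated to any accuracy. The question is whether some $J_p$ equals it.

\subsection{Register systems}

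A \emph{register system} with period $R$ and $M$ registers is given by rational numbers
\[
h^r,\quad a_m^r,\quad b_m^r,\quad\text{and \emph{rates}}\quad\theta_m^r(0),\ \theta_m^r(1)\in(0,1),
\]
where $1\le m\le M$, $r\in\Z$, and the dependence on $r$ is $R$-periodic. A \emph{configuration} is a sequence $s\in\{0,1\}^\Z$ of period $pR$ for some $p\ge1$. We refer to the indices as \emph{sites}. The value $H(s)$ is defined through the periodic solution $y$ by
\begin{equation}\label{eq:reg}
y_m^{r+1}=\theta_m^r(s_r)y_m^r+b_m^rs_r,\qquad
pH(s):=\sum_{r\bmod pR}s_r\Big(h^r+\sum_ma_m^ry_m^r\Big).
\end{equation}
Equivalently,
\begin{equation}\label{eq:unfold}
pH(s)=\sum_{j\bmod pR}\Big(h^js_j+\sum_m\sum_{i<j}a_m^jb_m^i\,s_is_j\prod_{i<r<j}\theta_m^r(s_r)\Big).
\end{equation}
Let $H_p$ be the maximum over $pR$-periodic configurations, and $H^*:=\sup_pH_p$.

Given a rational $\theta\in(0,1)$, a \emph{pair functional} is an expression
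\begin{equation}\label{eq:pair}
\sum_{j\bmod pR}\Big(h^js_j+\sum_{i<j}\big(A_{ij}\theta^{j-i}+B_{ij}\theta^{2(j-i)}\big)s_is_j\Big)
\end{equation}
whose rational coefficients depend only on the residues of $i$ and $j$ modulo $R$. It has the form~\eqref{eq:unfold} with $2R$ registers. Indeed, for each residue $m$, take a register of constant rate $\theta$ with $a_m^j=A_{mj}$, and with $b_m^i=\theta$ if $i\equiv m$ and $b_m^i=0$ otherwise. Then do the same with $B$ and $\theta^2$.

\subsection{Some technical lemmas}

The first lemma is an exact penalization principle. Let $\mathcal A$ be a finite alphabet and $\mathcal A_0\subset\mathcal A$ a non-empty subset. For a $pR$-periodic sequence $\omega$ in $\mathcal A$, consider the periodic solution of
\[
z_{k+1}=L_k(\omega_k)z_k+b_k(\omega_k)
\]
and the functional
\[
F_\eps(\omega):=\sum_{k\bmod pR}\big(\langle a_k(\omega_k),z_k\rangle+c_k(\omega_k)\big).
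\]
We assume that all coefficients are $R$-periodic in $k$, that $a,b,c$ are affine in $\eps$, and that the matrices $L_k$ are independent of $\eps$ with $\|L_k\|_\infty\le\lambda<1$. Let $B\ge1$ bound the $1$-norms of the constant and linear parts of $a,b,c$. Let $\nu(\omega)$ be the number of letters outside $\mathcal A_0$ in one period. Let $\hat\omega$ be obtained by replacing all these letters by a fixed element of $\mathcal A_0$.

\begin{lemma}\label{lem:repair}
Assume that $F_0(\omega)\le-\gamma\nu(\omega)$ for some $\gamma>0$ and all periodic $\omega$, with equality when $\nu(\omega)=0$. If
\[
0<\eps\le\min\big(1,\ \gamma(1-\lambda)^2/(14B^2)\big),
\]
then $F_\eps(\omega)\le F_\eps(\hat\omega)$ for all periodic $\omega$.
\end{lemma}

\begin{proof}
Write $F_\eps=F_0+\eps G$ and solve the recursion. Then $G$ is a sum of terms of two kinds. Those of the first kind depend on one letter and are bounded by $B$. Those of the second kind are attached to an interval $[k-n,k]$ with $n\ge1$, depend only on the letters in it, and are bounded by $3B^2\lambda^{n-1}$. Changing one letter per period therefore changes $G$ by at most
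\[
2B+6B^2\sum_{n\ge1}(n+1)\lambda^{n-1}\le\frac{14B^2}{(1-\lambda)^2}\le\frac\gamma\eps .
\]
Hence $F_\eps(\omega)\le-\gamma\nu(\omega)+\eps G(\hat\omega)+\gamma\nu(\omega)=F_\eps(\hat\omega)$.
\end{proof}

We next show that the benefit can confine the activities to the paths of a graph. A \emph{network} is a rational system $(\tilde u,\tilde v,D)$ whose resources are the edges of a directed multigraph, with in-degree equal to out-degree at each vertex. An activity entering the edge $n$ with value $x$ earns $\tilde u_nx$ and leaves with value $d_nx+\tilde v_n$. We call $\tilde u_n$ the \emph{weight} of the edge. A permutation is \emph{admissible} if it sends each edge to an edge starting where the former ends. It amounts to choosing, at each vertex, a bijection from the incoming to the outgoing edges. Let $\tilde J$ be the average benefit of the network.

\begin{lemma}\label{lem:net}
From a network one can compute positive rational vectors $u,v$ and rational numbers $c$ and $c'>0$ such that the system $(u,v,D)$ has the following properties.
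\begin{enumerate}
\item[(i)] $J(\omega)=c+c'\tilde J(\omega)$ for each periodic control made of admissible permutations.
\item[(ii)] For each $p$, the maximum $J_p$ is attained by a $p$-periodic control made of admissible permutations.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the vertices $1,2,\dots$, and let $\xi_n$ and $\xi'_n$ be the numbers of the tail and of the head of the edge $n$. Set
\[
u:=\xi-D\xi'+\eps\tilde u,\qquad v:=\xi'-D\xi+\eps\tilde v,\qquad F_\eps(\omega):=pJ(\omega).
\]
First let $\eps=0$ and write $x_k=\xi+e_k$, so that $\xi+e_{k+1}=P_k(\xi'+De_k)$. The degree condition gives $\|\xi\|_2=\|\xi'\|_2$. Taking squared norms and summing over a period, we obtain
\[
F_0(\omega)=p\langle\xi-D\xi',\xi\rangle-\frac12\sum_{k\bmod p}\big(\|e_k\|_2^2-\|De_k\|_2^2\big).
\]
If all $P_k$ are admissible, then $e=0$. If $P_k$ is not admissible, then $P_k\xi'-\xi$ is a non-zero integer vector. In that case $\|e_k\|_2+\|e_{k+1}\|_2\ge1$, hence $\|e_k\|_2^2+\|e_{k+1}\|_2^2\ge1/2$. After subtraction of its constant term, $F_0$ thus satisfies the assumption of Lemma~\ref{lem:repair} with $\gamma=(1-d_{\max}^2)/8$. That lemma provides a rational $\eps>0$ for which (ii) holds.

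For an admissible control we have $x_k=\xi+\eps\tilde x_k$, where $\tilde x$ is the state of the network. Moreover $\langle\xi,\tilde x_{k+1}\rangle=\langle\xi',D\tilde x_k+\tilde v\rangle$, so the mean of $\langle\xi-D\xi',\tilde x_k\rangle$ is $\langle\xi',\tilde v\rangle$. Therefore
\[
J(\omega)=\langle u,\xi\rangle+\eps\langle\xi',\tilde v\rangle+\eps^2\tilde J(\omega),
\]
which is (i).

Finally, adding $t(1-d_n)$ to each $v_n$ shifts all states by $t$. Adding $t(1-d_n)$ to each $u_n$ adds $t\sum_nv_n$ to $J$, because permutations preserve the sum of the coordinates. Both operations change $J$ by a constant, and they make $u,v$ positive for large $t$.
\end{proof}

\subsection{Simulation of register systems}

For $M\ge1$, put $K:=4M+1$ and $\theta_*(M):=(3K)^{-4}$.

\begin{theorem}\label{th:sim}
Consider a register system with period $R$ and $M$ registers, all of whose rates are at most $\theta_*(M)$. One can compute in polynomial time a rational system $(u,v,D)$ with $N=3KR$ and $u,v>0$, a matrix $P_0\in\PN$, and rational numbers $c_0$ and $c_1>0$, such that
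\[
J(P_0)=c_0,\qquad J_1=c_0+c_1H_1,\qquad J_p\le c_0+c_1H_p\le J_{3Rp}\quad(p\ge1).
\]
The matrices $D$ and $P_0$ depend only on $R$, $M$ and the rates. In particular $J^*=c_0+c_1H^*$, and an optimal periodic control exists if and only if $H^*$ is attained by a configuration.
\end{theorem}

The construction processes one site in each \emph{round}. In a round, $K$ activities arrive with values close to $1,\dots,K$. Either the first or the last one is set aside, and the others are sorted into $K-1$ channels. This one binary choice shifts all the intermediate activities at once, so it acts as a common switch.

\begin{proof}
Write $\theta_*:=\theta_*(M)$ and $\Lambda:=2K^3$. By rescaling the registers, we may assume that $|a_m^r|\le1$. Replace each register, of coefficients $(a,b)$, by two registers with the same rates and coefficients $(a-\Lambda,b)$ and $(-\Lambda,-b)$. This leaves $H$ unchanged. From now on $m$ runs from $1$ to $2M$, and $|a_m^r+\Lambda|\le1$.

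\medskip\noindent\emph{Step 1: the coefficients of a round.}
We omit the superscript $r$ when possible. Let $\bar\theta_m:=\max(\theta_m(0),\theta_m(1))$. For $1\le m\le2M$ and $s\in\{0,1\}$, put
\[
\kappa_{2m}:=2\bar\theta_m,\qquad\delta_{2m-s}:=\frac{\theta_m(s)}{\kappa_{2m}},\qquad\hat a_{2m}:=a_m,\qquad\hat b_{2m}:=\frac{b_m}{\kappa_{2m}} .
\]
For odd $i\le K$, put $\kappa_i:=\theta_*$, $\hat a_i:=-\Lambda$ and $\hat b_i:=0$. Let $\delta_K$ be the mean of $\delta_1,\dots,\delta_{K-1}$. Then $0<\delta_j\le1/2$ and $\kappa_i\le2\theta_*$. The doubling of the registers gives $\sum_i\hat b_i=0$.

Let $\eps\ge0$ be a parameter. The \emph{channel} $j$ has an affine map $f_j$ of slope $\delta_j$ and a weight $U_j$. The index $0$ stands for $K$. The maps are fixed by $f_1(1)=0$ and
\begin{equation}\label{eq:f}
f_{i-1}(i)=f_i(i)+\eps\hat b_i\qquad(1\le i\le K).
\end{equation}
These conditions are compatible. Those with $i<K$ determine all the maps, and they give $f_{K-1}(K)=\sum_{j<K}\delta_j-\eps\sum_i\hat b_i=f_K(K)$. The weights are fixed by $U_1=0$ and
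\begin{gather}
(U_{i-1}+i\delta_{i-1})-(U_i+i\delta_i)=\hat a_i\qquad(2\le i\le K-1),\label{eq:U}\\
\sum_{i=1}^Ki\,\big(U_{i-1}-U_i+\eps\hat b_i\big)=\eps h.\label{eq:UK}
\end{gather}
Since $\sum_ii(U_{i-1}-U_i)=\sum_{j<K}U_j-(K-1)U_K$, the last equation determines $U_K$. For $\eps=0$, it says that $U_K$ is the mean of the other weights. From~\eqref{eq:U} we get
\begin{equation}\label{eq:steps}
\Lambda-K\le U_i-U_{i-1}\le\Lambda+K\qquad(2\le i\le K-1).
\end{equation}
Finally, set $w_i:=f_i(i)$ and $Z_i:=U_i+i\delta_i$.

\medskip\noindent\emph{Step 2: the network.}
For each $r$ modulo $R$, take three consecutive levels of $K$ edges:
\begin{itemize}
\item the \emph{feeders} $i=1,\dots,K$, with map $x\mapsto x/2$ and weight $0$;
\item the channels $j=1,\dots,K$, with map $f_j^r$ and weight $U_j^r$;
\item the \emph{lines} $k=1,\dots,K$, with map $x\mapsto2k+2\kappa_k^r(x-w_k^r)$ and weight $k-\kappa_k^rZ_k^{r+1}$.
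\end{itemize}
All slopes lie in $(0,1/2]$ and depend only on $M$ and the rates. The vertices are as follows.
\begin{itemize}
\item One vertex joins the lines $1,K$ of the round $r-1$ to the feeders $1,K$. For $1<i<K$, a separate vertex joins the line $i$ of the round $r-1$ to the feeder $i$.
\item One vertex joins the feeders $1,\dots,K-1$ to the channels $1,\dots,K-1$. A separate vertex joins the feeder $K$ to the channel $K$.
\item One vertex joins all the channels to all the lines.
\end{itemize}

Under admissible permutations, the $K$ activities of a level travel together. We call them a \emph{cohort}; there are $3R$ cohorts. The choices made for a cohort during a round are equivalent to a pair $(\alpha,\beta)$ of permutations of $\{1,\dots,K\}$ such that
\[
\alpha^{-1}(K)\in\{1,K\}.
\]
The activity coming from the line $i$ takes the channel $\alpha(i)$ and then the line $\beta(i)$. Two pairs are called \emph{legal}: for $s\in\{0,1\}$, they are given by $\alpha(i)=i-s$ and $\beta=\mathrm{id}$.

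Follow one cohort. Let $x_i=i+e_i$ be the value with which the activity coming from the line $i$ enters its channel. Then
\begin{equation}\label{eq:e}
e^{r+1}_{\beta(i)}=\kappa_{\beta(i)}\big(\delta_{\alpha(i)}e_i^r+\zeta_{\beta(i)}\big),\qquad
\zeta_{\beta(i)}:=f_{\alpha(i)}(i)-w_{\beta(i)} .
\end{equation}
Add $\langle Z^{r+1},e^{r+1}\rangle-\langle Z^r,e^r\rangle$ to the benefit of the round; these terms cancel over a period. By the choice of the weights of the lines, the result equals, up to a constant depending only on $r$ and $\eps$,
\begin{equation}\label{eq:g}
g_r:=\sum_i\big(U_{\alpha(i)}x_i+\beta(i)f_{\alpha(i)}(x_i)\big)-\sum_i\big(U_ix_i+if_i(x_i)\big).
\end{equation}
For a $pR$-periodic sequence of pairs, let $F_\eps:=\sum_{r\bmod pR}g_r$. The cohort earns $pc_*+F_\eps$ in one period, where $c_*$ does not depend on the sequence.

Suppose that all pairs are legal and correspond to the configuration $s$. By~\eqref{eq:f}, $\zeta_i=\eps\hat b_is_r$. The periodic solution of~\eqref{eq:e} is then $e_i=0$ for odd $i$ and $e_{2m}=\eps y_m$, with $y_m$ as in~\eqref{eq:reg}. By~\eqref{eq:U} and~\eqref{eq:UK}, we have $g_r=\eps s_r(h^r+\sum_ma_m^ry_m^r)$. Hence
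\begin{equation}\label{eq:legal}
F_\eps=\eps\,pH(s).
\end{equation}

\medskip\noindent\emph{Step 3: illegal pairs are not profitable.}
Let $\eps=0$ and take any periodic sequence of pairs. Now $w_k=\sum_{j<k}\delta_j$ and $f_j(i)=w_j+\delta_j(i-j)$, so that $|\zeta_k|\le K$. Formula~\eqref{eq:g} reads
\[
g_r=\sum_ii\,(U_{\alpha(i)}-U_i)+\sum_kk\,\zeta_k+\sum_i\Gamma_ie_i,
\]
where $\Gamma_i=U_{\alpha(i)}-U_i+\beta(i)\delta_{\alpha(i)}-i\delta_i$. By~\eqref{eq:steps}, $|\Gamma_i|\le3K^4$.

By~\eqref{eq:e}, the term $\zeta_k^r$ enters one coordinate of $e^{r+1}$ with a factor at most $2\theta_*$. In each later round it occupies one coordinate and is multiplied by at most $\theta_*$. Collecting its later contributions, we obtain
\begin{equation}\label{eq:F0}
F_0=\sum_{r\bmod pR}\Big[\sum_ii\,(U^r_{\alpha_r(i)}-U^r_i)+\sum_k(k+\eta_k^r)\,\zeta_k^r\Big],
\end{equation}
with
\[
|\eta_k^r|\le3K^4\,\frac{2\theta_*}{1-\theta_*}<\frac14 .
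\]

We use the rearrangement inequality in the following form. If two finite sequences increase by steps of at least $\gamma_1$ and $\gamma_2$, then any pairing other than the increasing one lowers the sum of the products by at least $\gamma_1\gamma_2$. There are three cases for the bracket in~\eqref{eq:F0}.
\begin{itemize}
\item The pair is legal. Then $\zeta=0$, and the bracket vanishes by~\eqref{eq:UK}.
\item The permutation $\alpha$ is one of the two legal ones, but $\beta\ne\mathrm{id}$. The first sum vanishes and $\zeta_{\beta(i)}=w_i-w_{\beta(i)}$. The numbers $k+\eta_k^r$ increase by steps of at least $1/2$. So the bracket is at most $-\frac12\min_j\delta_j^r$.
\item The permutation $\alpha$ is neither of the legal ones. The channel $K$ is taken by $1$ or by $K$, and the other activities are not in increasing order on the channels $1,\dots,K-1$. Compare $\alpha$ with the legal permutation which sends the same activity to the channel $K$. By~\eqref{eq:steps}, the first sum is at most $-(\Lambda-K)$. The second sum is at most $K^3$. So the bracket is at most $-1$.
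\end{itemize}
Lemma~\ref{lem:repair} therefore applies with $\gamma=\frac12\min_{j,r}\delta_j^r$. Fix the rational $\eps>0$ it provides. Together with~\eqref{eq:legal}, it gives $F_\eps\le\eps pH_p$ for every $pR$-periodic sequence of pairs.

\medskip\noindent\emph{Step 4: conclusion.}
Under an admissible $p$-periodic control, each cohort follows a $pR$-periodic sequence of pairs, one period of which takes $3Rp$ laps. Summing over the $3R$ cohorts gives $\tilde J\le c_*+\eps H_p$.

Conversely, at any given time each vertex is visited by exactly one cohort, so the cohorts can be controlled independently. Let each of them follow the same $pR$-periodic configuration $s$. The resulting control is $3Rp$-periodic and satisfies $\tilde J=c_*+\eps H(s)$. If $p=1$, the choice at each vertex never changes, so the control is constant. Let $P_0$ be the constant control given by $s=0$. Lemma~\ref{lem:net} now yields the announced relations, and Lemma~\ref{lem:basic} gives $J^*=c_0+c_1H^*$.

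All coefficients are given by explicit formulas and have polynomial bit size. In both uses of Lemma~\ref{lem:repair}, a bound $B$ follows from the sizes of these coefficients, without enumerating permutations. Hence the construction takes polynomial time.
\end{proof}

The case $p=1$ concerns the problem posed in~\cite{BLS}.

\begin{corollary}\label{cor:np}
Computing $\max_{P\in\PN}J(P)$ for rational systems with $u,v>0$ is NP-hard.
\end{corollary}

\begin{proof}
Given a graph on $\{0,\dots,R-1\}$, consider~\eqref{eq:pair} with $\theta=\theta_*(2R)$, $h^j=1$ and $B=0$. Put $A_{ij}=-(1-\theta^R)\theta^{i-j}$ for adjacent vertices $i<j$, and $A_{ij}=0$ for the other pairs of residues. For an $R$-periodic configuration, $H(s)$ is the number of selected vertices minus the number of edges between them. So $H_1$ is the independence number of the graph.
\end{proof}

\section{Application to optimal periodic controls}\label{sec:appl}

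In Subsections~\ref{sub:aper} and~\ref{sub:dio}, $\rho\in(0,1/2]$ is a rational number.

\subsection{A rational system without periodic optimum}\label{sub:aper}

Convex repulsion, balanced by a suitable linear term, selects an irrational density~\cite{Hub,BB}. In general nothing makes this linear term rational. We combine three interactions so that its irrational parts cancel. For integers $l,n\ge1$ and real $t\ge0$, put
\[
W(l,n):=\rho^{l+n}-3\rho^{2l+3n}+\rho^{5l+8n}>0,\qquad\psi_l(t):=\sum_{n\ge1}W(l,n)(n-t)_+ .
\]
Let $\varphi:=(1+\sqrt5)/2$ and $\C:=\{(l,n)\in\Z^2:\ l\ge1,\ n>\varphi l\}$. Define
\[
(\mu_0,\mu_1):=\sum_{(l,n)\in\C}W(l,n)\,(l,n).
\]

\begin{lemma}\label{lem:rat}
The numbers $\mu_0$ and $\mu_1$ are rational.
\end{lemma}

\begin{proof}
The map $g(l,n):=(l+n,l+2n)$ is a bijection of $\Z^2$ and satisfies $g^2-3g+I=0$. It multiplies the linear form $n-\varphi l$ by $\varphi^{-2}$, and $g^{-1}(l,n)=(2l-n,n-l)$. Therefore
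\[
g\C=\{(l,n):\ \varphi l<n<2l\}\subset\C,\qquad\C\setminus g\C=\{(l,n):\ l\ge1,\ n\ge2l\}.
\]
Let $S_j:=\sum_{z\in\C}\rho^{\|g^jz\|_1}z$, so that $(\mu_0,\mu_1)=S_0-3S_1+S_2$. Splitting $\C$ gives
\[
S_j=gS_{j+1}+\sum_{z\in\C\setminus g\C}\rho^{\|g^jz\|_1}z .
\]
After the substitution $n=2l+n'$, the last sum is a combination of geometric series with rational ratios and of their derivatives. It thus lies in $\Q^2$. Modulo $\Q^2$, we find $S_0-3S_1+S_2\equiv(g^2-3g+I)S_2=0$.
\end{proof}

Consider a $p$-periodic binary word with $p_1$ ones and $p_0$ zeros per period. Let $z_{k,l}$ be the number of zeros between its $k$-th and $(k+l)$-th ones. Define
\begin{equation}\label{eq:Psi}
\Psi:=\mu_1p_1-\mu_0p_0-\sum_{k\bmod p_1}\sum_{l\ge1}\psi_l(z_{k,l}),
\end{equation}
where the sum is empty if $p_1=0$.

\begin{lemma}\label{lem:Psi}
Every periodic word has $\Psi<0$, and the supremum of $\Psi/p$ over periodic words is $0$.
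\end{lemma}

\begin{proof}
If $p_1=0$, then $\Psi=-\mu_0p<0$. Otherwise the mean of $z_{k,l}$ over $k$ is $lp_0/p_1$. Since $\psi_l$ is convex, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Psi\le-\sum_{l,n\ge1}W(l,n)\Big[(np_1-lp_0)_+-\mathbf 1_\C(l,n)\,(np_1-lp_0)\Big].
\end{equation}
Each bracket is non-negative. It is positive when $n/l$ lies strictly between $\varphi$ and $p_0/p_1$. Such fractions exist because $\varphi$ is irrational, so $\Psi<0$.

Now place the $k$-th one at the position $k+\lfloor kp_0/p_1\rfloor$. Then $z_{k,l}$ is the floor or the ceiling of $lp_0/p_1$. As $\psi_l$ is affine between consecutive integers, \eqref{eq:jensen} is an equality. When $p_0/p_1\to\varphi$, dominated convergence gives $\Psi/p\to0$.
\end{proof}

The double sum in~\eqref{eq:Psi} is produced by three registers. To see this, note that $\sum_{n\ge1}\lambda^n(n-z)_+=\lambda^{z+1}/(1-\lambda)^2$ for integers $z\ge0$. Hence $\psi_l(z)$ is a fixed rational combination of the three quantities $\lambda_1^l\lambda_0^z$ with
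\[
(\lambda_1,\lambda_0)\in\{(\rho,\rho),\ (\rho^2,\rho^3),\ (\rho^5,\rho^8)\}.
\]
Suppose that $\rho=\theta^R$ and that the word is written on the sites of one residue class modulo $R$. Take a register whose coefficients $a,b$ vanish outside this class. Give it the rate $\theta$ outside the class, and the rates $\theta\lambda_s/\rho\le\theta$, for $s\in\{0,1\}$, on the class. Between the $k$-th and the $(k+l)$-th ones, the product in~\eqref{eq:unfold} is $\theta^{R-1}\lambda_1^{l-1}\lambda_0^{z_{k,l}}$. This is a constant multiple of the required quantity.

\begin{theorem}\label{th:aper}
There is a rational system with $N=39$ and $u,v>0$ for which no periodic control is optimal.
\end{theorem}

\begin{proof}
Take $R=1$, $M=3$, $\rho=\theta=\theta_*(3)$ and $h=\mu_0+\mu_1$. By Lemma~\ref{lem:rat} and the preceding paragraph, $H=\mu_0+\Psi/p$ is the value of a register system. Its supremum is not attained, by Lemma~\ref{lem:Psi}. Apply Theorem~\ref{th:sim}, with $K=13$.
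\end{proof}

\subsection{Encoding Diophantine equations}\label{sub:dio}

Let $\K$ be the halting set, seen as a recursively enumerable, non-recursive set of positive integers. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Dav}, there is a polynomial $Q$ with integer coefficients such that $q\in\K$ if and only if $Q(q,z_1,\dots,z_k)=0$ has a solution in positive integers.

Write this equation as an equality between two non-zero polynomials with non-negative coefficients, and introduce an unknown for each intermediate value. The equality $x=y$ can be written $\lcm(x,x)=y$. With $\pi(x):=\lcm(x,x+1)=x(x+1)$, the relation $z=xy$ is equivalent to $\pi(x+y)=\pi(x)+\pi(y)+z+z$. We obtain a fixed system $\Sigma$, in positive integer unknowns $m_1,\dots,m_\tau$, made of equations of the forms
\[
m_i=1,\qquad m_k=\lcm(m_i,m_j),\qquad m_k=m_i+m_j,
\]
such that $q\in\K$ if and only if $\Sigma$ has a solution with $m_1=q$.

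Consider a word of length $\ell\ge1$ over the alphabet $\{-1,0,1\}^\tau$, with positions $0,\dots,\ell-1$. Its $i$-th coordinate is called the \emph{track} $i$. The \emph{marks} of a track are the positions of its non-zero entries, together with $\ell$. A \emph{gap} is an interval between consecutive marks. The word is a \emph{block} if it satisfies the following conditions.
\begin{itemize}
\item Each track has a mark at $0$, and its non-zero entries read $+1,-1,\dots,+1,-1$.
\item For each equation $m_i=1$, the track $i$ has a mark at $1$.
\item For each equation $m_k=\lcm(m_i,m_j)$, the marks of the track $k$ are the common marks of the tracks $i$ and $j$.
\item For each equation $m_k=m_i+m_j$, there are $t<t'<t''$ such that $[t,t']$, $[t',t'']$ and $[t,t'']$ are gaps of the tracks $i$, $j$ and $k$ respectively.
\end{itemize}
A block is \emph{uniform}, with spacings $(m_i)$, if all gaps of the track $i$ have length $m_i$, for each $i$.

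\begin{lemma}\label{lem:block}
The spacings of uniform blocks are exactly the solutions of $\Sigma$.
\end{lemma}

\begin{proof}
In a uniform block, $m_i$ divides $\ell$, and the marks of the track $i$ are the multiples of $m_i$ in $[0,\ell]$. Each condition then implies the corresponding equation.

Conversely, given a solution, take $\ell=2\prod_im_i$ and mark these multiples with alternating signs. Only the last condition needs a proof. If $m_k=m_i+m_j$, both $\gcd(m_i,m_k)$ and $\gcd(m_j,m_k)$ divide $m_i$. By the Chinese remainder theorem, some $t'$ is divisible by $m_i$ and $m_j$ and is congruent to $m_i$ modulo $m_k$. Shift it by a multiple of $\ell$ so that $t:=t'-m_i$ lies in $[0,\ell)$. Then take $t'':=t+m_k\le\ell$.
\end{proof}

Each condition defining a block can be checked by a finite automaton. So the blocks form a regular language, which is non-empty since $\K\ne\emptyset$. Take a nondeterministic automaton for it with one initial state having no incoming edge, one final state having no outgoing edge, and no useless state. Merge these two states into a vertex $o$. The result is a strongly connected labelled graph $G=(V,E)$, independent of $q$, whose first-return paths to $o$ spell exactly the blocks. Every finite path extends to a concatenation of blocks, so the signs on each track alternate along every path.

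The graph does not enforce uniformity. We enforce it by sums of squares that involve only pair interactions. Let $(e_t)_{t\in\Z}$ be a $p$-periodic path of $G$. For $f:E\to\Q$ and $0<\lambda<1$, put
\[
[f]_\lambda:=\sum_{t\bmod p}\ \sum_{t'<t}f(e_{t'})f(e_t)\lambda^{t-t'} .
\]
Let $\sigma_i(e)$ be the label of $e$ on the track $i$. Let $\chi(e)$ be $1$ if $e$ leaves $o$, and $0$ otherwise. Define
\begin{align*}
\mathcal E_i&:=2[|\sigma_i|]_{\rho^2}-[|\sigma_i|]_\rho-[\sigma_i]_\rho\qquad(1\le i\le\tau),\\
\mathcal E_0&:=\rho^{2q}\sum_{t\bmod p}|\sigma_1(e_t)|+(1+\rho^{2q})[|\sigma_1|]_{\rho^2}-\rho^q\big([|\sigma_1|]_\rho-[\sigma_1]_\rho\big),\\
\Phi&:=(1-\rho)^2(1-\rho^2)[\chi]_{\rho^2}-\sum_{i=0}^\tau\mathcal E_i .
\end{align*}

\begin{lemma}\label{lem:Phi}
Some periodic path has $\Phi>0$ if and only if $q\in\K$.
\end{lemma}

\begin{proof}
Fix a track $i$. Let $(t_k)$ be the increasing sequence of the positions of its non-zero entries, and $A_{k,l}:=\rho^{t_{k+l}-t_k}$. Below, $k$ runs over the entries of one period; the sums are empty if the track vanishes. Because the signs alternate,
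\[
[|\sigma_i|]_\rho+[\sigma_i]_\rho=2\sum_k\sum_{l\ge1}A_{k,2l},\qquad
[|\sigma_i|]_\rho-[\sigma_i]_\rho=2\sum_k\sum_{l\ge0}A_{k,2l+1}.
\]
Also $[|\sigma_i|]_{\rho^2}=\sum_k\sum_{l\ge1}A_{k,l}^2$. Since $A_{k,l}A_{k+l,l'}=A_{k,l+l'}$ and the sums are invariant under a shift of $k$, we obtain
\begin{equation}\label{eq:sos}
\mathcal E_i=\sum_k\sum_{l\ge1}(A_{k,l}-A_{k+l,l})^2,\qquad
\mathcal E_0=\sum_k\sum_{l\ge0}(\rho^qA_{k,l}-A_{k+l,l+1})^2 .
\end{equation}
The second formula refers to the track $1$.

If $q\in\K$, repeat a uniform block with $m_1=q$. All the squares vanish and $[\chi]_{\rho^2}>0$, so $\Phi>0$.

Let $q\notin\K$. A path avoiding $o$ has $[\chi]_{\rho^2}=0$, hence $\Phi\le0$. Otherwise, one period splits into blocks of lengths $\ell_1,\dots,\ell_n$, and
\[
(1-\rho^2)[\chi]_{\rho^2}\le\sum_{b=1}^n\rho^{2\ell_b}.
\]
By Lemma~\ref{lem:block}, the $b$-th block either has two consecutive gaps of different lengths on some track, or has a gap of length different from $q$ on the track $1$. In the first case consider the corresponding term with $l=1$ in $\mathcal E_i$. In the second case consider the corresponding term with $l=0$ in $\mathcal E_0$. This term has the form $(\rho^m-\rho^{m'})^2$ with $m\ne m'$ and $\min(m,m')\le\ell_b$. It is therefore at least $(1-\rho)^2\rho^{2\ell_b}$. Different blocks provide different terms, so $\Phi\le0$.
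\end{proof}

\subsection{Undecidability}

\begin{theorem}\label{th:main}
There exist an integer $N$, a rational diagonal matrix $D$ with diagonal entries in $(0,1)$, a matrix $P_0\in\PN$, and an algorithm which maps each integer $q\ge1$ to positive vectors $u,v\in\Q^N$, such that:
\begin{enumerate}
\item[(i)] if $q\notin\K$, the constant control $P_0$ is optimal for $(u,v,D)$;
\item[(ii)] if $q\in\K$, no periodic control is optimal for $(u,v,D)$.
\end{enumerate}
Consequently, for these fixed $N$ and $D$, it is undecidable from $(u,v)$ whether $P_0$ is optimal, whether some constant control is optimal, and whether some periodic control is optimal.
\end{theorem}

\begin{proof}
We build a register system which is either at rest, or follows a path of $G$ while writing a binary word. Put
\[
R:=3+|V|+|E|,\qquad M:=2R+3,\qquad\theta:=\theta_*(M),\qquad\rho:=\theta^R .
\]
Divide $\Z$ into \emph{cells} of $R$ consecutive sites, indexed by $t$. The sites of a cell are named, in this order, $*,\circ,\bullet$, then the vertices of $G$, then its edges. We write $s_{t,*}$, $s_{t,w}$, $s_{t,e}$, and so on.

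\medskip\noindent\emph{Step 1: the constraints.}
Consider the following linear forms, where $w$ runs over $V$ in the last two:
\begin{gather*}
s_{t,*}-s_{t,\circ}-s_{t,\bullet},\qquad s_{t,*}-\sum_{w'\in V}s_{t,w'},\\
s_{t,w}-\sum_{e\text{ leaves }w}s_{t,e},\qquad s_{t+1,w}-\sum_{e\text{ enters }w}s_{t,e}.
\end{gather*}
The cell $t$ is \emph{faulty} if one of them is non-zero. Let $\nu$ be the number of faulty cells in one period. In an interval of non-faulty cells, either all cells are empty, or each cell selects one of $\circ,\bullet$, one vertex, and one edge leaving this vertex. In the latter case the selected edges form a path of $G$.

Summing over the forms $L$ just listed, put
\[
\Pi:=\sum_L\ \sum_{t\bmod p}\ \sum_{t'\in\Z}\rho^{|t-t'|}L_tL_{t'} .
\]
The Fourier series $\sum_n\rho^{|n|}e^{\mathrm inx}$ is at least $(1-\rho)/(1+\rho)\ge1/3$. Since the $L_t$ are integers, $\Pi\ge\nu/3$. Also $\Pi=0$ when $\nu=0$.

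We check that $\Pi$ is a pair functional. For each form $L$, there is a partition of $\Z$ into intervals $I_t$ of length $R$ such that $L_t=\sum_{i\in I_t}c_is_i$, with $c$ of period $R$. For the last family of forms, $I_t$ starts at the first edge site of the cell $t$. Let $t(i)$ be the index of the interval containing $i$. As $s_j^2=s_j$, the contribution of $L$ to $\Pi$ is
\[
\sum_{j\bmod pR}\Big(c_j^2s_j+2\sum_{i<j}c_ic_j\rho^{t(j)-t(i)}s_is_j\Big).
\]
The ratio $\rho^{t(j)-t(i)}/\theta^{j-i}$ depends only on the residues of $i$ and $j$, as required.

\medskip\noindent\emph{Step 2: the register system.}
Extend $[f]_\lambda$ to all configurations as
\[
\sum_{j\bmod pR}\ \sum_{i<j}f_if_j\lambda^{t(j)-t(i)}s_is_j .
\]
Here $t(i)$ is the cell of $i$, and $f_i$ equals $f(e)$ at the site of the edge $e$ and $0$ at the other sites. Extend the linear term of $\mathcal E_0$ in the same way. Then $\Phi$ becomes a pair functional which agrees with its former definition on paths.

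Define $\Psi$ by~\eqref{eq:Psi} for the word $(s_{t,\circ})_t$, with $p_0$ replaced by $\sum_{t\bmod p}s_{t,\bullet}$. This replacement changes nothing for non-zero configurations with $\nu=0$.

By~\eqref{eq:unfold}, $\Phi$ and $\Psi$ are sums of terms attached to intervals $[i,j]$ of sites. Each term depends only on the restriction of $s$ to its interval, and is bounded by an explicit constant times $\theta^{j-i}$. We can thus compute from $q$ a rational $C>0$ which bounds, for all $s$, the sum of the absolute values of the terms whose interval meets a given cell. Define
\[
pH(s):=\Phi+\Psi-6(|V|+1)\,C\,\Pi .
\]
This is the value of a register system with $M$ registers: $2R$ for the pair functionals and three for $\Psi$. Its coefficients are computable from $q$. Its rates are at most $\theta_*(M)$ and do not depend on $q$.

\medskip\noindent\emph{Step 3: the supremum.}
Let $\Phi^*$ be the supremum of $\Phi/p$ over periodic paths, and $c:=\max(\Phi^*,0)$. Note that $c\le C$. We claim that
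\begin{equation}\label{eq:claim}
H^*=c,\qquad H(0)=0,\qquad H(s)<c\ \text{ for every configuration }s\ne0 .
\end{equation}

A non-zero configuration with $\nu=0$ consists of a periodic path and a periodic binary word, which can be chosen independently. By Lemma~\ref{lem:Psi}, it satisfies $H(s)<\Phi^*$. By the same lemma, taking common periods, the supremum of these values is $\Phi^*$.

Now let $\nu\ge1$. Each period contains at most $\nu$ maximal intervals of non-faulty cells. For such an interval $I$, let $X(I)$ be the sum of the terms of $\Phi+\Psi$ contained in it. Every other term meets a faulty cell, so
\[
\Phi+\Psi\le\sum_IX(I)+C\nu .
\]
If the cells of $I$ are empty, then $X(I)=0$. Otherwise they carry a path. Since $G$ is strongly connected, we can close this path by appending between $1$ and $|V|$ cells, with arbitrary binary letters. This gives a configuration without faulty cells, for which $\Phi+\Psi\le c(|I|+|V|)$. Removing the terms that meet the appended cells gives
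\[
X(I)\le c(|I|+|V|)+C|V|\le c|I|+2C|V| .
\]
Using $\Pi\ge\nu/3$, we find
\[
pH(s)\le cp+(2|V|+1)C\nu-(2|V|+2)C\nu<cp .
\]
This proves~\eqref{eq:claim}.

\medskip\noindent\emph{Step 4: conclusion.}
Apply Theorem~\ref{th:sim}. The resulting $N$, $D$ and $P_0$ do not depend on $q$. If $q\notin\K$, then $c=0$ by Lemma~\ref{lem:Phi}, so $J^*=c_0=J(P_0)$. If $q\in\K$, then $c>0$, and by~\eqref{eq:claim} no configuration attains $H^*$. Hence no periodic control is optimal. An algorithm for any of the three questions would therefore decide $\K$.
\end{proof}

\subsection{A criterion for almost all weighting vectors}

By Theorem~\ref{th:main}, no decidable condition characterizes the optimality of a constant control for all rational systems. We now show that this obstruction is confined to a small set.

Fix real $v$ and $D$, and $P\in\PN$. Let $\bar x:=(I-PD)^{-1}Pv$ and $\bar y:=D\bar x+v$. For $Q\in\PN$, put $\Delta(Q):=Q\bar y-\bar x$. For $m\ge1$, define
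\[
\phi_m(Q_0,\dots,Q_m):=\sum_{l=0}^m\big\langle u,(Q_lD)\cdots(Q_1D)\Delta(Q_0)\big\rangle+t_m\|\Delta(Q_0)\|_\infty,
\]
where $t_m:=\|u\|_1d_{\max}^{m+1}/(1-d_{\max})$. Consider the finite graph on $\PN^m$ with an edge of weight $\phi_m(Q_0,\dots,Q_m)$ from $(Q_0,\dots,Q_{m-1})$ to $(Q_1,\dots,Q_m)$. We say that $P$ \emph{passes the test $m$} if this graph has no cycle of positive weight.

\begin{theorem}\label{th:crit}
A constant control which passes some test is optimal. Conversely, for each $v$ and $D$ there is a closed Lebesgue-null set $\mathcal N\subset\R^N$ such that, if $u\notin\mathcal N$, every optimal constant control passes the test $m$ for all large $m$.
\end{theorem}

\begin{proof}
For a $p$-periodic control $\omega=(P_k)$, let $e_k:=x_k-\bar x$. Then
\[
e_{k+1}=P_kDe_k+\Delta(P_k),\qquad p\big(J(\omega)-J(P)\big)=\sum_{k\bmod p}\langle u,e_k\rangle .
\]
Solving the recursion and bounding the terms with $l>m$ gives
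\begin{equation}\label{eq:test}
0\le\sum_{k\bmod p}\phi_m(P_k,\dots,P_{k+m})-\sum_{k\bmod p}\langle u,e_k\rangle\le2t_m\sum_{k\bmod p}\|\Delta(P_k)\|_\infty .
\end{equation}
Periodic controls correspond to the closed walks of the graph. The left inequality and Lemma~\ref{lem:basic} thus prove the first assertion.

Let $\mathcal U_P$ be the set of vectors $u$ for which $P$ is optimal. By Lemma~\ref{lem:basic}, it is defined by a family of non-strict linear inequalities, so it is closed and convex. Hence $\mathcal N:=\bigcup_P\partial\mathcal U_P$ is closed and null. Let $u\in\mathcal U_P\setminus\mathcal N$. Then $u+\eps(D\bar y-\bar x)\in\mathcal U_P$ for some $\eps>0$. The identities $\|\bar x+e_{k+1}\|_2=\|\bar y+De_k\|_2$ and $\|\bar x\|_2=\|\bar y\|_2$ give, with sums over a period,
\[
\sum_k\langle u,e_k\rangle\le-\eps\sum_k\langle D\bar y-\bar x,e_k\rangle=-\frac\eps2\sum_k\big(\|e_k\|_2^2-\|De_k\|_2^2\big).
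\]
The recursion also gives $\sum_k\|\Delta(P_k)\|_2^2\le4\sum_k\|e_k\|_2^2$. Since $\Delta$ takes finitely many values, there is $\gamma>0$, independent of $\omega$, such that
\[
\sum_k\langle u,e_k\rangle\le-\gamma\sum_k\|\Delta(P_k)\|_\infty .
\]
By the right inequality in~\eqref{eq:test}, $P$ passes the test $m$ as soon as $2t_m\le\gamma$.
\end{proof}

For rational data, one can run the tests $m=1,2,\dots$ in parallel with a search for a periodic control better than $P$. This procedure never gives a wrong answer, and it stops whenever $u\notin\mathcal N$. We do not claim that it is efficient.

\section{Conclusion}\label{sec:concl}

Periodic controls approximate the optimal benefit of the allocation model within $O(1/p)$, but they need not attain it, even for rational data. No algorithm can tell whether they do, nor whether a constant permutation suffices. The second question can nevertheless be settled by a finite test for almost every weighting vector.

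The number $N$ in Theorem~\ref{th:main} is large, and the gains over a constant permutation in our examples are very small. We do not know the least $N$ for which Theorems~\ref{th:aper} and~\ref{th:main} hold. We also leave open whether an optimal periodic control exists for almost all data, and whether one always exists for the coefficients of the algal model of~\cite{BLS}.

\end{document}
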